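# Competition and the limits of consensus in communities of adaptive systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidalgo, Grilli, Suweis, Maritan and Muñoz proposed that agents who try to understand one another, while making themselves hard to understand, gather at the maximum of the Fisher information. We determine how much competition such a consensus can withstand in the worst case. We use their model with a linear potential, for agents with $M$ binary units and a fixed number $d$ of parameters. A consensus is called stable if no agent gains by moving elsewhere. The maximum of the determinant of the Fisher information is stable for all such agents up to a competition strength of order $M^{-d/2}$, and this order is optimal. For $d=1$ the threshold is $(2+o(1))/\sqrt{M\ln 2}$. If the consensus may lie anywhere, the optimal order is $1/\ln M$. For every positive competition strength we construct large one-parameter mean-field agents that have no stable consensus. In every stationary state of an infinite community of these agents, at any noise level, the mean information deficit is at least proportional to $M$.

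## 1. Introduction

Many living systems appear to work near a phase transition, which raises the question of what keeps them there [1, 2]. Information theory offers a clue. The Fisher information, which measures how easily neighboring states can be told apart, peaks near transitions [3].

Hidalgo *et al.* turned this observation into a mechanism [4, 5]. Each agent in a community carries a probability distribution and adjusts it to reduce its Kullback–Leibler deficit with respect to the others. In [5] an agent may also compete, by trying to increase the deficit of the others. An expansion around the center of a narrow community shows that any amount of competition drives it toward larger Fisher information. In the competitive example of [5], the maximum is identified as the stable strategy.

Such an expansion cannot tell whether an agent would do better far from the rest, that is, whether the consensus can be invaded [6]. This depends on the ratio of the two Kullback–Leibler divergences between resident and invader. The closest general bound we know is that of Sason and Verdú [7]. For agents with $M$ binary units, it implies that the uniform distribution withstands competition of order $1/M$. The worst ratio over all pairs of points has been studied in optimization as the symmetry coefficient [8–10], but it is zero for the families considered here.

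In this paper we find the exact worst-case orders, for a linear potential and any fixed number $d$ of parameters. They are $M^{-d/2}$ at the maximum of the Fisher information and $1/\ln M$ at the best possible consensus. The prediction of [5] is realized when there is one parameter and a single peak, but it does not extend to general agents at any fixed competition strength.

Section 2 collects the identities we need, and Section 3 relates invasion to the stationary states of the model. Section 4 treats the maximum of the Fisher information, and Section 5 an arbitrary consensus. The longer derivations are in the appendices.

## 2. Mathematical preliminaries

An agent is specified by observables $\phi:\{-1,1\}^M\to\mathbb R^d$ whose values do not lie in an affine hyperplane. Its state at parameter $x\in\mathbb R^d$ is
$$P(s|x)=2^{-M}e^{x\cdot\phi(s)-\psi(x)} .$$
Up to sign conventions, this is the setting of [5]. We write $S=M\ln2$. Constants $c,C>0$ are absolute, and $c_d,C_d>0$ depend only on $d$. They may change from line to line.

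**The Fisher information (FI)** is $\chi=\nabla^2\psi$, the covariance matrix of $\phi$. Its determinant vanishes at infinity, and $x^*$ denotes any global maximizer of $\det\chi$.

The mean $\eta=\nabla\psi$ is a diffeomorphism onto the interior of the convex hull $\Pi$ of the values of $\phi$ [11]. The Legendre transform $u$ of $\psi$ satisfies
$$0\le u\le S\ \text{ on }\Pi,\qquad \nabla u(\eta(x))=x,\qquad \nabla^2u(\eta(x))=\chi(x)^{-1}.$$
The first property holds because $S-u(\eta(x))$ is the entropy of $P(\cdot|x)$.

**The Kullback–Leibler divergence** $D(b,a)=\langle\ln [P(\cdot|b)/P(\cdot|a)]\rangle_b$ is the deficit of an agent $a$ describing an agent $b$. It equals
$$D(b,a)=\psi(a)-\psi(b)-\eta(b)\cdot(a-b)=u(\eta(b))-u(\eta(a))-a\cdot(\eta(b)-\eta(a)).\tag{1}$$
Its symmetrization is
$$J(a,b)=D(a,b)+D(b,a)=(a-b)\cdot(\eta(a)-\eta(b)).$$

Put $v=a-b$ and $Q(t)=v\cdot\chi(b+tv)v$, and let $\omega=\max_s v\cdot\phi-\min_s v\cdot\phi$. Then $D(b,a)=\int_0^1(1-t)Q\,dt$ and $D(a,b)=\int_0^1tQ\,dt$. Since $Q'$ is the third central moment of $v\cdot\phi$, we have the familiar bound $|Q'|\le\omega Q$ (compare [12]). Integration by parts gives
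$$D(a,b)-D(b,a)=\int_0^1t(1-t)Q'(t)\,dt\le\omega\,D(b,a).\tag{2}$$

**Convex bodies.** We use two classical facts [13], and write $|K|$ for volume.

- (John) A convex body in $\mathbb R^d$ contains an ellipsoid whose concentric dilate by $d$ contains the body.
- (Minkowski) If $K$ has its centroid at the origin, then $-K\subset dK$. Hence an affine function $g\ge0$ on $K$ satisfies $\max_Kg\le(d+1)g(0)$.

An invertible affine change of $\phi$ only reparametrizes the family linearly. We use such changes freely.

## 3. Model

### Adaptive dynamics with competition

We take the model of Section 5 of [5] with $V(D)=D$. In terms of its coefficient $\nu$, the *competition strength* is $\lambda=1-2\nu\in(0,1]$. An agent at $x$ facing an agent at $y$ feels the potential
$$W(y,x)=D(y,x)-\lambda D(x,y).$$

In an infinite community with density $\rho$, each agent diffuses at temperature $T$ in the potential $U_\rho(x)=\int W(y,x)\rho(y)\,dy$. If $\bar x$ and $\bar\eta$ are the averages of $x$ and $\eta(x)$ over $\rho$, then
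$$\nabla U_\rho(x)=\eta(x)-\bar\eta-\lambda\chi(x)(x-\bar x).\tag{3}$$
The potential grows linearly at infinity. The *stationary states* of the nonlinear Fokker–Planck equation of [5] are the probability densities of finite mean that satisfy $\rho\propto e^{-U_\rho/T}$.

### Stable consensus

A consensus at $b$ is *stable* if $W(b,a)\ge W(b,b)=0$ for all $a$. Equivalently, $\lambda$ does not exceed the *tolerance*
$$\Lambda(b)=\inf_{a\ne b}\frac{D(b,a)}{D(a,b)} .$$
Letting $a\to b$ shows that $\Lambda(b)\le1$.

We say that the community *can settle at* $b$ if, along some sequence $T\to0$, there are stationary states with $\int|x-b|\rho_T(x)\,dx\to0$. The following is proved in Appendix A.

**Proposition.** *(i) If $\lambda>\Lambda(b)$, the community cannot settle at $b$.*

*(ii) Let $b$ be a local maximum of $\det\chi$ and an isolated zero of its gradient. If $0<\lambda<\Lambda(b)$, the community can settle at $b$.*

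For $d=1$, isolation follows from analyticity.

Two observations set the scale of the problem. First, if $P/P'\le t$ for some $t>1$, then by Section IV of [7]
$$\frac{D(P\|P')}{D(P'\|P)}\le\frac{t\ln t+1-t}{t-1-\ln t}.$$
Taking $t=2^M$ gives $\Lambda(0)\ge(1-o(1))/S$ for every agent.

Second, the order $1/M$ cannot be improved when $d$ is unrestricted. Suppose all positive distributions are available. Any resident $b$ has a configuration of probability at most $2^{-M}$. Let $a$ be the equal mixture of the resident and that configuration. Then $D(b,a)\le\ln2$, while $D(a,b)\ge S/2-\ln2$.

## 4. Analytical results

### 4.1. One peak and two peaks

Suppose $d=1$ and $\chi$ has a single peak. Then $Q'\le0$ along both rays from $x^*$, so (2) gives $\Lambda(x^*)=1$. The community can therefore settle at $x^*$ for every $0<\lambda<1$, as predicted in [5].

A second transition changes this. Divide the units into equal halves with magnetizations $m_A,m_B$, and take $\phi=Mm_Am_B/2$. This is the Ising model on the complete bipartite graph. Write
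$$I(m)=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m).$$
Stirling's formula gives
$$\frac{\psi(x)}M\to f(x)=\max_{m_A,m_B}\tfrac12[xm_Am_B-I(m_A)-I(m_B)]=\max_m\left[\tfrac12|x|m^2-I(m)\right].$$
For $x\ge0$ this is the free energy of the mean-field example of [5], with its critical point at $1$. There is now also an antiferromagnetic critical point at $-1$.

The function $f$ is $C^1$, vanishes on $[-1,1]$, and has $f'<0$ to the left of $-1$. By convexity, $\eta/M\to f'$ locally uniformly. If $b_M\to1$ and $a<-1$, then
$$\frac{D(b_M,a)}M\to f(a)\le(|a|-1)|f'(a)|,\qquad \frac{J(a,b_M)}M\to(|a|+1)|f'(a)|.$$
Thus $\limsup\Lambda(b_M)\le(|a|-1)/2$, and letting $a\uparrow-1$ gives $\Lambda(b_M)\to0$. For any fixed $\lambda>0$, there is a neighborhood of the critical point in which a community of sufficiently large agents cannot settle.

### 4.2. Tolerance of the maximum of the Fisher information

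**Theorem 1.** *Fix $d$, and let $M$ be sufficiently large.*

*(a) For every agent, $\Lambda(x^*)\ge c_dM^{-d/2}$.*

*(b) There is an agent for which every maximizer satisfies $\Lambda(x^*)\le C_dM^{-d/2}$.*

*(c) For $d=1$, both constants can be replaced by $2/\sqrt{\ln2}+o(1)$.*

Part (c) is proved in Appendix B.

*Proof of (a).* Normalize $\phi$ so that $\eta(x^*)=0$ and $\chi(x^*)$ is the identity. Averages are taken at $x^*$.

We first bound the fourth moment. Put $\chi_{\alpha\beta\gamma}=\langle\phi_\alpha\phi_\beta\phi_\gamma\rangle$. At the maximum, $\ln\det\chi$ has zero gradient and nonpositive Laplacian. These conditions read
$$\sum_\alpha\chi_{\alpha\alpha\gamma}=0,\qquad \langle|\phi|^4\rangle-d(d+2)-\sum_{\alpha\beta\gamma}\chi_{\alpha\beta\gamma}^2\le0 .$$
The residuals $R_{\alpha\beta}=\phi_\alpha\phi_\beta-\delta_{\alpha\beta}-\sum_\gamma\chi_{\alpha\beta\gamma}\phi_\gamma$ therefore satisfy
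$$\sum_{\alpha\beta}\langle R_{\alpha\beta}^2\rangle=\langle|\phi|^4\rangle-d-\sum_{\alpha\beta\gamma}\chi_{\alpha\beta\gamma}^2\le d(d+1),\qquad \operatorname{tr}R=|\phi|^2-d .$$
Since $(\operatorname{tr}R)^2\le d\sum R_{\alpha\beta}^2$, we obtain $\langle|\phi|^4\rangle\le d^2(d+2)$.

Now let $X=v\cdot\phi$ with $v\neq0$. Hölder's inequality gives
$$\langle X_+\rangle=\tfrac12\langle|X|\rangle\ge\frac{\langle X^2\rangle^{3/2}}{2\langle X^4\rangle^{1/2}}\ge\sigma|v|,\qquad\sigma=\frac1{2d\sqrt{d+2}} .$$
So $\Pi$ contains the ball of radius $\sigma$ about the origin. Moreover, $e^X\ge X+e^{X_+}-X_+$, and Jensen's inequality yields
$$D(x^*,x^*+v)=\ln\langle e^X\rangle\ge\ln\left(e^{\sigma|v|}-\sigma|v|\right)\ge c_d|v|\qquad(|v|\ge1).\tag{4}$$

Next we bound the size of $\Pi$, by a standard argument from the theory of the Monge–Ampère equation. Maximality gives $\det\nabla^2u\ge1$ everywhere. Use a volume-preserving affine map to turn John's ellipsoid of $\Pi$ into a ball of radius $r$. On the concentric ball of radius $r/2$, convexity gives $|\nabla u|\le2S/r$. The map $\nabla u$ is injective and does not decrease volume, so $r/2\le2S/r$. Hence $|\Pi|\le C_dS^{d/2}$.

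In our original normalization $\Pi$ contains a ball of radius $\sigma$. Its diameter $L$ is therefore at most $C_dS^{d/2}$.

Finally, let $a=x^*+v$. If $|v|\ge1$, then $D(a,x^*)\le J(a,x^*)\le L|v|$, and we use (4). If $|v|\le1$, we use (2) with $\omega\le L$. In both cases $D(a,x^*)\le C_dS^{d/2}D(x^*,a)$. ∎

*Proof of (b).* Set
$$n=\lfloor M/(d+1)\rfloor,\qquad \epsilon=(d+1)^{-(d+1)},\qquad L=\sqrt{\epsilon n^d}.$$
Choose $d$ disjoint blocks of $n$ units, and let $k_j$ count the positive units in block $j$. Define
$$\phi=(Lk_1/n,\ k_2/n,\dots,k_d/n).$$
Each value is taken by at least $2^n$ configurations. Now pick any $d$ *special* configurations and change their values to $-e_1,\ -e_1+e_2,\dots,-e_1+e_d$, where the $e_j$ are the coordinate vectors. Call the other configurations *ordinary*.

Suppose $x_1\ge-n/2$. Compare a special configuration with the ordinary ones whose value exceeds its value by $e_1$. There are at least $2^{n-1}$ of these, so its probability is at most $e^{n/2}2^{1-n}$, which is exponentially small. Conditionally on being ordinary, the law of $\phi$ has density at most $2$ with respect to its unmodified law, in which the units are independent. Its covariance is thus at most twice the unmodified one. Therefore
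$$\det\chi(x)\le 2^d\frac{L^2}{(4n)^d}+o(1)=2^{-d}\epsilon+o(1).$$

On the first coordinate axis there is a point where each special configuration has probability $1/(d+1)$. There $\chi$ dominates the covariance of the uniform law on $d+1$ points: the special values and the ordinary mean. That mean has nonnegative first coordinate, so this covariance has determinant at least $\epsilon$. Consequently $x_1^*<-n/2$.

At least a third of all configurations are ordinary with $k_1\ge n/2$. Compare each with an ordinary one that has $k_1=0$ and the same $k_2,\dots,k_d$. This gives $P(s|x^*)\le e^{-nL/4}$, and hence
$$D(0,x^*)\ge nL/12-S,\qquad D(x^*,0)\le S .$$
The uniform agent is the invader, and $\Lambda(x^*)\le C_dM^{-d/2}$. ∎

## 5. Generalization: consensus away from the maximum

A community might give up the maximum of the FI in exchange for stability. The next result measures the possible gain.

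**Theorem 2.** *Fix $d$, and let $M$ be sufficiently large.*

*(a) Every agent has a parameter $b$ with $\Lambda(b)\ge c_d/\ln M$.*

*(b) There is an agent with $\Lambda(b)\le C/\ln M$ for every $b$.*

To prove (a), we sort invaders by the size of their deficit. Each scale excludes a fraction of $\Pi$ of order $\lambda$, and only of order $\ln M$ scales matter. The covering argument adapts the cap-covering method of [14, 15].

**Lemma.** *For $H,\epsilon>0$, let $\Omega(H,\epsilon)$ be the set of points $\eta(b)$ for which some $a$ satisfies $D(b,a)\le H$ and $J(a,b)\ge H/\epsilon$. Then $|\Omega(H,\epsilon)|\le C_d\,\epsilon\,|\Pi|$.*

*Proof.* Put $A=4(d+1)$. We may assume $3A(d+1)\epsilon<1$. Let $\ell_a$ be the affine function tangent to $u$ at $\eta(a)$, and set
$$K_a=\{w\in\Pi:\ u(w)-\ell_a(w)\le H\}.$$
Let $K_a'$ be $K_a$ shrunk by a factor $2$ about its centroid. Choose a maximal family $K_1,K_2,\dots$ of these sets for which the $K_i'$ are disjoint. It is at most countable, and $\sum_i|K_i|\le2^d|\Pi|$.

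Define $\tilde K_i=\{w\in\Pi:u(w)-\ell_i(w)\le AH\}$. By convexity, it lies in the dilate of $K_i$ by $A$ about the point of tangency. Hence
$$\sum_i|\tilde K_i|\le(2A)^d|\Pi|.\tag{5}$$

Take $a,b$ as in the statement, and put $y=\eta(b)$ and $z=\eta(a)$. Both lie in $K_a$, by (1). By maximality, some $K_i$ contains a point $w$ of $K_a'$.

Consider the affine function $g=H+\ell_a-\ell_i$. On $K_a$ we have $g\ge u-\ell_i\ge0$. Also $g(w)\le H+u(w)-\ell_i(w)\le2H$. So $g\le4H$ at the centroid of $K_a$, and Minkowski's bound gives $g\le AH$ throughout $K_a$. In particular, $y,z\in\tilde K_i$.

The derivative of $u-\ell_i$ at $y$ along $y-z$ is
$$J(a,b)+g(y)-g(z)\ge H/\epsilon-AH\ge H/(2\epsilon).$$
By convexity, $y+3A\epsilon(y-z)\notin\tilde K_i$.

Place the origin at the centroid of $\tilde K_i$. Then $y-z\in(d+1)\tilde K_i$, so $y\notin(1-3A(d+1)\epsilon)\tilde K_i$. Thus $y$ lies in a shell of volume at most $3Ad(d+1)\epsilon|\tilde K_i|$. Summing with (5) proves the lemma. ∎

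*Proof of Theorem 2(a).* By John's theorem we may assume $B\subset\Pi\subset dB$, where $B$ is the unit ball. On $B/2$ we have $|\nabla u|\le2S$. By the divergence theorem, the average of $\operatorname{tr}\nabla^2u$ over $B/2$ is at most $4dS$. The set
$$G=\{y\in B/2:\ \operatorname{tr}\nabla^2u(y)\le8dS\}$$
therefore fills at least half of $B/2$, so $|G|\ge\frac12(2d)^{-d}|\Pi|$.

Suppose $\eta(b)\in G$ and $\Lambda(b)<\lambda\le1/2$. Choose $a=b+v$ with $D(b,a)<\lambda D(a,b)$. By (2), $\omega>1$. Since $\omega\le2d|v|$,
$$Q(0)\ge\frac{|v|^2}{8dS}\ge\frac{\omega^2}{32d^3S}.$$
Using $Q(t)\ge Q(0)e^{-\omega t}$, we find
$$D(b,a)\ge Q(0)\int_0^{1/\omega}(1-\omega t)e^{-\omega t}dt=\frac{Q(0)}{e\omega}\ge\frac1{90d^3S}.$$
On the other hand, (1) and $|b|\le2S$ give $D(b,a)\le D(a,b)\le5dS$.

Let $H$ be the power of two with $H/2<D(b,a)\le H$. Then $\eta(b)\in\Omega(H,2\lambda)$, and $H$ takes at most $C_d\ln M$ values. By the lemma, all such points occupy a volume of at most $C_d\lambda\ln M\,|\Pi|$. For $\lambda=c_d/\ln M$ with $c_d$ small, they cannot fill $G$. ∎

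For the converse we use mean-field agents, whose single observable depends only on $m=M^{-1}\sum_is_i$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $\lambda\in(0,1]$ there is a continuous, odd, increasing function $g$ on $[-1,1]$ such that, for $\phi=Mg(m)$ and all $M\ge e^{C/\lambda}$:*

*(a) $\Lambda(b)<\lambda$ for every $b\in\mathbb R$.*

*(b) Stationary states exist for every $T>0$, and each of them satisfies*
$$\iint D(y,x)\rho(x)\rho(y)\,dx\,dy\ge e^{-C/\lambda}M .$$

The two parts are proved in Appendices C and D.

Theorem 2(b) follows from part (a). Apply it to $M'=M-d+1$ units with $\lambda=C/\ln M'$, and give each remaining unit its own field. An invader that changes only the first parameter has the same two divergences as before.

## 6. Discussion

For fixed $d$, the worst case has three regimes, up to constant factors:

- For $\lambda$ below $M^{-d/2}$, the maximum of the FI is a stable consensus for every agent.
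- Between $M^{-d/2}$ and $1/\ln M$, a stable consensus always exists, but the maximum of the FI may be invaded.
- Above $1/\ln M$, there may be no stable consensus anywhere.

The invasions persist for every strictly increasing convex potential with $V(0)=0$. Indeed, $D(b,a)<\lambda D(a,b)$ implies $V(D(b,a))<\lambda V(D(a,b))$.

Theorem 2 is also a statement about divergences alone. Every $d$-dimensional exponential family through the uniform law on $n=2^M$ points contains a member $P_0$ such that
$$D(P\|P_0)\le C_d\ln\ln n\;D(P_0\|P)$$
for all members $P$. This improves the general factor $\ln n$ exponentially, and its order in $n$ is optimal.

The results have some limits. The statements about noise concern stationary states of an infinite community, and give no relaxation times. A consensus with $\Lambda(b)<\lambda<1$ still resists small deviations, so it may be long-lived. Theorem 2(a) provides a stable consensus without showing that the noisy dynamics selects it. Finally, we have not optimized the dependence of the constants on $d$.

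## Appendix A. Stationary states at weak noise

*Proof of (i).* Suppose the community can settle at $b$. Since $W(y,x)$ grows at most linearly in $y$, we have $U_{\rho_T}\to W(b,\cdot)$ locally uniformly. If $W(b,a)<0$, then for small $T$ a small ball around $a$ carries more mass than an equal ball around $b$. This contradicts concentration at $b$.

*Proof of (ii).* We have $W(b,x)\ge(1-\lambda/\Lambda(b))D(b,x)$. Replacing $b$ by a nearby point $q$ changes $W$ by $O(|q-b|(1+|x|))$. At $x=q$, the function $W(q,x)$ has value and gradient zero, and Hessian $(1-\lambda)\chi(q)>0$. So there is $\sigma>0$ such that, for all $q$ near $b$ and all $x$,
$$W(q,x)\ge\sigma\min(|x-q|^2,|x-q|).$$

For $|\theta|\le\sigma/2$, consider the strictly convex function
$$\theta\mapsto T\ln\int e^{[\theta\cdot(x-q)-W(q,x)]/T}dx .$$
As $T\to0$ it converges, uniformly in $(q,\theta)$, to $\max_x[\theta\cdot(x-q)-W(q,x)]$. This limit is zero at $\theta=0$ and positive elsewhere. The minimizer $\theta_T(q)$ is therefore interior for small $T$. It is continuous in $q$ and tends to zero uniformly.

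Let $\rho$ be the normalized integrand at this minimizer. Its mean is $q$. By Laplace's method, its covariance is $T[(1-\lambda)\chi(q)]^{-1}+o(T)$ and its third absolute central moment is $O(T^{3/2})$, uniformly in $q$.

By (3), $\rho$ is stationary if $\bar\eta-\eta(q)-\theta_T(q)=0$. Integration by parts, followed by Taylor expansion of $\chi$, gives
$$\bar\eta-\eta(q)-\theta_T(q)=\lambda\int\chi(x)(x-q)\rho(x)\,dx=\frac{\lambda T}{1-\lambda}\left[\nabla\ln\det\chi(q)+o(1)\right].$$
Here we used that $\chi$ has bounded derivatives and that the third derivatives of $\psi$ are symmetric.

A gradient has Brouwer index $(-1)^d$ at an isolated zero that is a local maximum [16]. So the displayed expression has a zero in any given small ball around $b$, once $T$ is small. The corresponding stationary states concentrate at $b$. ∎

## Appendix B. The constant for one parameter

**Bound for all agents.** Put $b=x^*$ and normalize $\chi(b)=1$, so that $\chi\le1$. Pearson's inequality says that kurtosis is at least one plus the squared skewness. Regarding $\chi$ as a function of $\eta$, it reads
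$$\frac{d^2\chi}{d\eta^2}=\frac{\chi\chi''-\chi'^2}{\chi^3}\ge-2,$$
where primes denote derivatives in $x$. Thus $\chi\ge1-(\eta-\eta(b))^2$. Since $\eta'=\chi$,
$$|\eta(b\pm t)-\eta(b)|\ge\tanh t\qquad(t\ge0).\tag{6}$$

We may assume $b\ge0$. Then
$$S\ge\lim_{x\to\infty}D(x,0)=\int_0^\infty[\eta(\infty)-\eta(x)]\,dx\ge\int_0^b[1+\tanh(b-x)]\,dx\ge2b-\ln2 .$$
So $b\le B:=(S+\ln2)/2$.

For $a\ne b$, put $t=|a-b|$ and $\Delta=|\eta(a)-\eta(b)|\le t$. If $\Delta\le2$, then (6) gives
$$D(a,b)\le t\Delta\le\min(t^2,2t)\le4\ln\cosh t\le4D(b,a).$$

Suppose $\Delta>2$. At distance $r$ from $b$ toward $a$, the increment of $\eta$ has modulus at least $\tanh r+(\Delta-1-t+r)_+$. This follows from (6) and $\chi\le1$. Integrating over $0\le r\le t$ gives
$$D(b,a)\ge t-\ln2+\tfrac12(\Delta-1)^2 .$$
Also, with $\tau=\min(t,B)\ge2$, equation (1) gives
$$D(a,b)\le\min(t\Delta,\ S+b\Delta)\le\tau(\Delta+2).$$
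By the arithmetic–geometric mean inequality,
$$\frac{D(a,b)}{D(b,a)}\le\frac{\tau}{\sqrt{2(\tau-\ln2)}}+\frac{3\tau}{\tau-\ln2}\le\frac{\sqrt S}2+O(1).$$

**Matching example.** Fix $\gamma\in(1,2]$, and let $a$ be the largest multiple of $1/M$ not exceeding $\sqrt S$. Give one special configuration the value $\phi=-2\gamma$. Distribute the others over the levels $t=0,1/M,\dots,a$, with multiplicities $N_t$ proportional to $e^{-t^2/2}$ up to rounding.

Then $N_0$ is of order $2^M/M$, and all $N_t$ are exponentially large. Rounding therefore changes weights and variances by factors $1+o(1)$, uniformly in $x$.

Let $p$ be the probability of the special configuration. Let $\eta_0,\chi_0$ be the mean and variance conditioned on the others. Then
$$\chi=(1-p)\chi_0+p(1-p)(\eta_0+2\gamma)^2 .$$

Before rounding, the conditional law of $t-1/M$ at parameter $x+1/M$ is the law at parameter $x$ on a grid moved one step down. Hence $\eta_0(x+1/M)\le\eta_0(x)+1/M$. So $\chi_0\le1$ somewhere in every interval of length $1/M$. Since $|(\ln\chi_0)'|\le a$, we get $\chi_0\le1+o(1)$ everywhere.

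For $x\ge-M/10$ we have $p\le e^{2M/5}/N_0$, which is exponentially small. Thus $\chi\le1+o(1)$ there.

For $x\le-M/10$, the weights of successive levels decrease at a fixed geometric rate. Their sum is of order $N_0$, and $\eta_0,\chi_0=o(1)$. Thus $\chi=4\gamma^2p(1-p)+o(1)$ there.

As $\gamma>1$, the maximum lies in the second region and has $p\to1/2$. It follows that
$$x^*=-\frac S{2\gamma}+O(\ln M),\qquad\eta(x^*)\to-\gamma,\qquad\psi(x^*)=O(\ln M).$$

At parameter $a$ the weights of the levels are proportional to $e^{-(a-t)^2/2}$. So $\eta(a)=a+O(1)$ and $\psi(a)=S/2+O(1)$. By (1),
$$D(x^*,a)\sim S,\qquad J(a,x^*)\sim\frac{S^{3/2}}{2\gamma}.$$
Hence $\Lambda(x^*)\le(2\gamma+o(1))/\sqrt S$. Letting $\gamma\downarrow1$ slowly with $M$ completes Theorem 1(c). ∎

## Appendix C. Agents with no stable consensus

We first design the limiting curve $\eta(x)/M$ and then realize it with binary units.

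Choose $\epsilon=2^{-\kappa}$, with $\kappa$ an integer, such that $\lambda/20<\epsilon\le\lambda/10$. For a continuous nondecreasing function $h$, define the *gain* of $a$ against $b$ by
$$\Gamma(a,b)=5\epsilon(b-a)[h(b)-h(a)]-\int_a^b[h(b)-h(x)]\,dx .$$

**A hierarchy of staircases.** For $k=0,\dots,\kappa$ we construct a nondecreasing map $h_k$ of $[0,1]$ onto itself and a number $\delta_k\in(0,1]$ with two properties:

1. $h_k$ is Lipschitz with constant $1/\delta_k$.
2. If $h_k(b)>2^{-k}$, some $a\in[0,b)$ has gain at least $\delta_k$.

Start with $h_0(x)=x$ and $\delta_0=1$. For $k\ge1$ put
$$\sigma=2^{k-1}\epsilon,\qquad n=k/\sigma,\qquad t_j=(1+\sigma)^{j-n},\qquad r_j=\tfrac12\,2^{k(j-n)} .$$
Here $n$ is an integer, and $e^{-k}\le t_0\le2^{-k}$.

Let $h_k$ rise linearly from $0$ to $t_0$ on $[0,\epsilon r_1]$. For $1\le j\le n$, let it rise from $t_{j-1}$ to $t_j$ on $[r_j,2r_j]$ as a rescaled copy of $h_{k-1}$. Keep it constant in the gaps. Set $\delta_k=\epsilon r_1t_0\delta_{k-1}$. The first property is immediate.

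For the second, points $b<r_1$ are exempt because $h_k(b)\le t_0$. Three cases remain.

- *$b\in[r_j,2r_j]$ and $h_k(b)>(1+\epsilon)t_{j-1}$.* Within the copy, the rescaled height exceeds $\epsilon/\sigma=2^{-(k-1)}$. Induction gives a gain of at least $r_j\sigma t_{j-1}\delta_{k-1}\ge\delta_k$.

- *$b\in[r_j,2r_j]$ and $h_k(b)\le(1+\epsilon)t_{j-1}$.* Take $a=0$. Since $\sum_{1\le i<j}r_i\le2^{1-k}r_j$, the integral in $\Gamma$ is
$$\int_0^bx\,dh_k(x)\le\epsilon r_1t_0+\sum_{1\le i<j}2r_i\sigma t_{i-1}+\epsilon bt_{j-1}\le4\epsilon bt_{j-1}.$$
The gain is at least $\epsilon bt_{j-1}\ge\delta_k$.

- *$b$ lies in the gap after $2r_j$.* Use the invader of $2r_j$. The integral is unchanged, and the first term of $\Gamma$ does not decrease.

This completes the induction. Since $\sum_{k\ge1}k^22^{-k}=6$,
$$\log_2\frac1{\delta_\kappa}\le\sum_{k=1}^\kappa\left(\kappa+2k+\frac{k^22^{1-k}}\epsilon\right)\le\frac{15}\epsilon .$$

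**Removing the last exempt points.** Let $h$ be odd, with
$$h=0\ \text{ on }[0,1],\qquad h(1+\epsilon x)=h_\kappa(x)\ \text{ for }0\le x\le1,\qquad h=1\ \text{ on }[1+\epsilon,\infty).$$
Put $\delta=\epsilon\delta_\kappa\ge e^{-C/\lambda}$. Then $h$ is Lipschitz with constant $1/\delta$.

If $b\ge0$ and $h(b)\le\epsilon$, take $a=-1-\epsilon$. The integral in $\Gamma$ is at most $\epsilon+\epsilon(b-a)$, so the gain is at least $3\epsilon$. Every other $b\in[0,1+\epsilon]$ has an invader with gain at least $\delta$, by the second property. For $b>1+\epsilon$, keep the invader of $1+\epsilon$. Its gain increases with $b$ at rate $5\epsilon(1-h(a))\ge\delta$.

By symmetry, every real $b$ has an invader $a\in[-2,2]$ with
$$\Gamma(a,b)\ge\delta(1+|b|)/3.\tag{7}$$

**Realization.** Let $f(x)=\int_0^xh$. Its Legendre transform $f^*$ is even and continuous on $[-1,1]$. On $[0,1]$ it increases strictly from $0$ to $f^*(1)\in[1,1+\epsilon]$. Put $\gamma=\ln2/f^*(1)\in[1/2,1]$, and define the odd increasing function $g$ by
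$$\gamma f^*(g(m)/\gamma)=I(m).$$
Then $\max_{|m|\le1}[xg(m)-I(m)]=\gamma f(x)$.

The fraction of configurations with a given attainable magnetization $m$ lies between $e^{-MI(m)}/(M+1)$ and $e^{-MI(m)}$. Rounding a maximizer away from zero to an attainable value, with the sign of $x$, does not decrease $xg(m)$. It increases $I$ by at most $(1+\ln M)/M$. Hence, for $M\ge4$ and all $x$,
$$|\psi(x)/M-\gamma f(x)|\le\zeta:=3\ln M/M .$$
Convexity, applied to difference quotients with step $2\sqrt{\zeta\delta}$, then gives
$$|\eta(x)/M-\gamma h(x)|\le2\sqrt{\zeta/\delta}.$$

Now
$$W(b,a)=(1+\lambda)[\psi(a)-\psi(b)]-(a-b)[\eta(b)+\lambda\eta(a)].$$
Replace $\psi$ by $\gamma f$ and $\eta$ by $\gamma h$. Since $\lambda\ge5\epsilon(1+\lambda)$, the resulting expression is at most $-\gamma(1+\lambda)\Gamma(a,b)$. For $|a|\le3$ it is Lipschitz in $a$ with constant $C(1+|b|)/\delta$, and it differs from $W(b,a)/M$ by at most $C\sqrt{\zeta/\delta}\,(1+|b|)$.

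For $M\ge e^{C/\lambda}$ with $C$ large, $\zeta/\delta^3$ is as small as we wish. Then (7) shows that, for every $b$,
$$W(b,a)\le-\frac{M\delta(1+|b|)}{12}\tag{8}$$
for all $a$ in some subinterval of $[-3,3]$ of length $c\delta^2$. This proves Theorem 3(a). ∎

## Appendix D. The information deficit at arbitrary noise

The agent of Appendix C has an even $\psi$. The density proportional to $e^{-W(0,x)/T}$ is therefore even, so $\bar x=\bar\eta=0$. By (3), it is stationary.

Now let $\rho$ be any stationary state. Write $U=U_\rho$, and denote averages over $\rho$ by brackets. The mean deficit is
$$\mathcal D=\tfrac12\iint J(x,y)\rho(x)\rho(y)\,dx\,dy=\langle(x-\bar x)(\eta(x)-\bar\eta)\rangle .$$
Integration by parts gives $\langle(x-\bar x)U'\rangle=T$, so (3) implies $T\le\mathcal D$.

Suppose $\mathcal D\le c_0\delta^2M$, where $c_0$ is a small absolute constant. We derive incompatible bounds on the entropy of $\rho$.

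**Lower bound.** Choose $b$ such that $b+\eta(b)/M=\bar x+\bar\eta/M$, and put $t=\bar x-b$. Then
$$0\le\langle J(\cdot,b)\rangle=\mathcal D-Mt^2,$$
so $|t|\le\sqrt{c_0}\,\delta$. From (1),
$$D(y,a)=D(y,b)+D(b,a)+[\eta(y)-\eta(b)](b-a),$$
$$D(a,y)\ge D(a,b)+[\eta(b)-\eta(a)](y-b).$$
Averaging over $y$ and using $|\eta|\le M$, we obtain
$$U(a)\le W(b,a)+\mathcal D+M|t|(|b-a|+2).$$

For small $c_0$, it follows that $U\le-M\delta(1+|b|)/24$ on the interval in (8). Since $\langle U\rangle=(1-\lambda)\mathcal D\ge0$ and $T\le c_0\delta^2M$,
$$-\langle\ln\rho\rangle=\frac{\langle U\rangle}T+\ln\int e^{-U/T}dx\ge\ln(c\delta^2)+\frac{1+|b|}{24c_0\delta}.\tag{9}$$

**Upper bound.** By symmetry we may assume that at least half of the mass lies in $[0,\infty)$. The estimate on $\eta$ in Appendix C gives $\eta(-2)\le-M/4$. So $J(x,y)\ge M|x|/4$ whenever $x\le-2$ and $y\ge0$.

It follows that $\langle x_-\rangle\le2+8\mathcal D/M\le3$, and hence $\langle|x|\rangle\le|b|+7$. The Laplace density maximizes entropy for a given $\langle|x|\rangle$, so
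$$-\langle\ln\rho\rangle\le1+\ln(2|b|+14).$$

For small enough $c_0$ this contradicts (9), whatever the values of $b$ and $\delta\le1$. Therefore $\mathcal D>c_0\delta^2M\ge e^{-C/\lambda}M$, which proves Theorem 3(b). ∎
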